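# Asynchronous Federated Learning: The Optimal Error Floor of Stale Model Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many asynchronous federated learning (AFL) algorithms build each global model from local models that were trained from stale starting points. Forootani and Iervolino state a guarantee for such an algorithm in which the error vanishes with the learning rate and the staleness does not appear. We determine what can be guaranteed when delays are at most $\tau$ and may depend on earlier rounds.

One round of staleness already prevents convergence for every protocol whose memory passes only through the stale model. This holds with honest and identical clients, Gaussian noise, time stamps and arbitrary messages. With $n$ samples of variance $\sigma^2$ per round and $\mu$-strongly convex objectives, the optimal limiting error is $\Theta(\sigma^2\log(1+\tau)/(\mu n))$ once $n$ exceeds a logarithmic threshold. The leading constant is exactly $1$ as $\tau\to\infty$ with $\log\tau=o(n)$, and clipped local steps attain it. The floor of plain model averaging is instead linear in $\tau$.

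**Index Terms:** Federated learning, staleness, model aggregation, lower bounds, gradient clipping.

## I. Introduction

Federated learning trains one model on data held by many clients [2]. In its asynchronous form, a client may start from a global model that is no longer current. The server can then either add the client's *increment* to its own current model, or aggregate the *models* that the clients return.

The first design is well understood. Its statistical error is asymptotically unaffected by bounded delays [3], [4], [5]. Alistarh, De Sa and Konstantinov [6] prove convergence even against a scheduler that sees the random samples, and their lower bound is a slowdown. They also remark that additive updates appear necessary, since a delayed write could erase progress. Known sources of bias include unequal participation [7] and delays that depend on the sample being processed [8]. Neither is present in our main construction.

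The second design includes FedAsync [9] and the algorithm of Forootani and Iervolino [1]. For mixing weight $\alpha$, weakly convex losses and bounded gradients, [9, Theorem 5] contains a term of order $\alpha\tau$ that does not vanish with the learning rate. No lower bound accompanies it. The strongly convex guarantee [1, Theorem 1] contains no such term.

The closest impossibility result is due to Karimireddy, He and Jaggi [10]. They show that aggregation without history has an error floor when some clients are Byzantine, and they combine clipping with momentum to remove it. Bias created by discarding honest samples is known from resettable random sources [11], tampering attacks [12] and data missing not at random [13]. Our scheduler is more restricted: it acts online, cannot discard more than $\tau$ rounds in a row, and cannot hide which rounds it discarded. Clipping has also been used to improve the rate of increment-based asynchronous SGD [14].

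### A. Motivation

In [1], the new global model is a function of the received local models alone. The choice of this function is left open, and the delays are constrained only by an upper bound. The analysis controls the noise through its martingale structure.

However, choosing a stale starting point also decides which earlier rounds survive. The noise of all rounds can form a martingale difference sequence while the noise of the surviving rounds is biased. We ask how much of this bias a better aggregation rule can remove.

### B. Contributions

(i) Every stateless protocol has an error floor $\Omega(\sigma^2\log(1+\tau)/(\mu n))$, for every $\tau\ge1$ (Theorem 1). We know of no earlier floor for arbitrary aggregation rules that is caused by bounded staleness alone.

(ii) Clipped model averaging matches this bound in every dimension when $n\ge6\log((1+\tau)L/\mu)$. It also matches the asymptotic leading constant (Theorem 2).

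(iii) For unclipped averaging with mixing weight $\alpha\in(0,1]$, the worst-case limiting squared distance to the optimum is $\Theta(\alpha^2\tau\delta^2/(\mu^2n))$, where $\delta^2$ is the gradient variance (Theorem 3). Thus [1, Theorem 1] fails for history-dependent bounded delays, and the mixing rule of [9] does have a residual error.

Sections II and III give the setting. Section IV contains the lemmas and Section V the main theorems. Section VI evaluates the bounds, and Section VII concludes.

## II. Preliminaries and Main Assumptions

**Notation.** There are $C$ clients, each drawing $I$ samples per round. The staleness bound is an integer $\tau\ge1$. We write
$$n=CI,\qquad m=\tau+1,\qquad \ell=\log m,\qquad \kappa=L/\mu .$$
Norms are Euclidean, $t_+=\max(t,0)$, and $\Phi$ is the standard normal distribution function.

**Key mathematical concepts.**

- *Gradient bounds.* An $L$-smooth, $\mu$-strongly convex function $F$ with minimum $F^*$ satisfies
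$$2\mu(F-F^*)\le\|\nabla F\|^2\le2L(F-F^*).\tag{1}$$

- *Blackwell's theorem* ([15]; see [16] for this form). For probability measures $P,Q$ on $\mathbb R$, let
$$T(P,Q)(x)=\inf\Big\{\int\phi\,dQ:\ 0\le\phi\le1,\ \int\phi\,dP\ge x\Big\}.$$
If $T(P',Q')\le T(P,Q)$ on $[0,1]$, then a single Markov kernel maps $P'$ to $P$ and $Q'$ to $Q$.

- *Catoni's influence function* [17]. Let $\psi_0(t)=-\log(1-t+t^2/2)$ on $[0,1]$ and $\psi_0(t)=\log2$ for $t\ge1$. In the spirit of [18], we apply it radially: $\psi(y)=\psi_0(\|y\|)\,y/\|y\|$, with $\psi(0)=0$.

### A. Assumptions

Client $c$ has objective $F_c(x)=\mathbb E_{\xi\sim\mathcal D_c}f_c(x;\xi)$ on $\mathbb R^d$. The global objective $F=\frac1C\sum_cF_c$ has minimizer $x^*$.

**Assumption 1.** Each $F_c$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** For all $c$ and $x$, $\mathbb E\nabla f_c(x;\xi)=\nabla F_c(x)$ and $\mathbb E\|\nabla f_c(x;\xi)-\nabla F_c(x)\|^2\le\delta^2$.

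**Assumption 3.** For all $x$, $\frac1C\sum_c\|\nabla F_c(x)-\nabla F(x)\|^2\le\beta^2$.

For $\sigma>0$, let $\mathcal P$ be the class of problems satisfying these assumptions with $\delta^2+\beta^2\le\sigma^2$.

## III. Problem Formulation

Round $j\ge1$ produces a global state $s^{(j)}$, which contains the global model $x^{(j)}$. The initial state is fixed, and negative indices refer to it.

**Definition 1.** In round $j$ of a *stateless protocol*, client $c$ receives $j$, its delay $\tau_{c,j}$ and the state $s^{(j-1-\tau_{c,j})}$. It draws $I$ fresh samples and sends a message. The server computes $s^{(j)}$ from $j$ and the $C$ messages. All these maps are measurable, may be randomized, and are otherwise arbitrary.

States may carry momentum, control variates, time stamps and every raw sample used by their ancestors. The definition excludes only memory that bypasses the stale state.

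> **Algorithm 1: stale model averaging, round $j$.**
> 1. Each client sets $x_{c,0}=x^{(j-1-\tau_{c,j})}$.
> 2. For $0\le i<I$, it sets $x_{c,i+1}=x_{c,i}-\lambda_j\Psi(\nabla f_c(x_{c,i};\xi_{c,i}))$.
> 3. The server sets $x^{(j)}=(1-\alpha)x^{(j-1)}+\frac\alpha C\sum_cx_{c,I}$.

With $\Psi=\mathrm{id}$ and $\alpha=1$, this is the algorithm of [1], with each delay counted once as the age of the starting model. With $\alpha<1$, step 3 is the mixing rule of [9]. That rule is not stateless, because the server retains $x^{(j-1)}$. We denote the gradient noise by $\zeta_{c,i}=\nabla f_c(x_{c,i};\xi_{c,i})-\nabla F_c(x_{c,i})$.

**Assumption 4 (bounded staleness).** A scheduler chooses $\tau_{c,j}\in\{0,\dots,\tau\}$ as a possibly randomized function of rounds $1,\dots,j-1$.

Let $\mathcal G_{j-1}$ contain those rounds and the delays of round $j$. The samples of round $j$ are independent of each other and of $\mathcal G_{j-1}$, so every stochastic gradient is conditionally unbiased.

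A scheduler is *ordered* if all clients share one delay $\tau_j$ and $j-1-\tau_j$ is nondecreasing. It models a shared cache whose refresh times depend on the past. All our lower bounds use ordered schedulers.

**Definition 2.** The *error floor* of a protocol is the least $\mathcal E$ such that
$$\limsup_{j\to\infty}F(x^{(j)})-F^*\le\mathcal E\quad\text{almost surely}$$
for every problem in $\mathcal P$ and every scheduler. The infimum over stateless protocols is $\mathcal E^*$.

## IV. Theoretical Requisites for the Analysis

We first construct two schedulers that make two Gaussian means indistinguishable. For $\Delta>0$, let $P_\pm=N(\pm\Delta,1)$ have densities $p_\pm$. Let $Q$ have density $p_0=\min(p_+,p_-)/w$, where $w=2\Phi(-\Delta)$.

Call a distribution function $\Gamma$ on $[0,1]$ *$\Delta$-admissible* if, for each sign, some Markov kernel maps the uniform law to $P_\pm$ and maps $\Gamma$ to $Q$.

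**Lemma 1.**

(a) If $k\ge2$ and $\Phi(\Delta)=k/(k+1)$, then $\Gamma(x)=x^k$ is $\Delta$-admissible.

(b) If $\Gamma$ is convex and $\Gamma(x)=O(x^{5/3})$ as $x\to0$, then $\Gamma$ is $\Delta$-admissible for all sufficiently small $\Delta$.

*Proof.* By symmetry, $T(P_+,Q)=T(P_-,Q)=:T_\Delta$. The test $\mathbf 1_{[0,x]}$ gives $T(\mathrm{Unif},\Gamma)\le\Gamma$. By Blackwell's theorem, it suffices to show $\Gamma\le T_\Delta$.

(a) The ratio $p_0/p_-=\min(1,e^{2\Delta z})/w$ is nondecreasing. The Neyman–Pearson lemma therefore gives
$$T_\Delta(\Phi(z+\Delta))=\Phi(z-\Delta)/w\qquad(z\le0),$$
and $T_\Delta$ is affine on $[\Phi(\Delta),1]$ with end values $1/2$ and $1$. On that interval the claim follows from convexity and $(k/(k+1))^k\le1/2$.

For $z\le0$, put $h=\Phi'/\Phi$. The function $1/h(t)=\int_0^\infty e^{ts-s^2/2}ds$ is log-convex, so $h(z+\Delta)/h(z-\Delta)$ is nonincreasing. It is thus at least $h(\Delta)/h(-\Delta)=1/k$ for $z\le0$. Hence $\Phi(z+\Delta)^k/\Phi(z-\Delta)$ is nondecreasing there, and its value at $0$ is at most $1/w$.

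(b) For $\Delta\le1$ we have $\int p_-^3/p_0^2\le1+\int p_-^3/p_+^2\le1+e^{12}$. Hölder's inequality gives
$$\int\phi p_-\le\Big(\int\phi p_0\Big)^{2/3}(1+e^{12})^{1/3}.$$
So $T_\Delta(x)\ge c_0x^{3/2}$ with $c_0=(1+e^{12})^{-1/2}$. Choose $x_0\in(0,1)$ such that $\Gamma(x)\le c_0x^{3/2}$ on $[0,x_0]$.

Then $K=(1-\Gamma(x_0))/(1-x_0)>1$, and convexity gives $\Gamma(x)\le1-K(1-x)$ on $[x_0,1]$. Since $p_0\le p_-/w$, we also have $T_\Delta(x)\ge1-(1-x)/w$. Finally, $1/w\le K$ for small $\Delta$. ∎

The next lemma is the main construction. For $\tau\ge2$, set
$$\Delta_\tau=\Phi^{-1}\Big(1-\frac1{\lfloor\tau/2\rfloor+2}\Big).\tag{2}$$
The absolute constant $\Delta_1>0$ is chosen in the proof.

**Lemma 2.** Let $\Delta=\Delta_\tau$. For each sign there are a process $(\tau_j,Z_j)_{j\ge1}$ and random times $0=t_0<t_1<\cdots$, called the *trunk*, with these properties.

(a) The delays are ordered and at most $\tau$. Each $Z_j$ has law $P_\pm$ and is independent of $(\tau_1,\dots,\tau_j,Z_1,\dots,Z_{j-1})$.

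(b) Round $t_i$ starts from the state of round $t_{i-1}$.

(c) The law of $(t_i,Z_{t_i})_{i\ge1}$ is the same for both signs.

For $\tau=1$, each round lies on the trunk with probability at least $1/3$.

*Proof.* **Case I: $\tau\ge2$.** Split the rounds into blocks of length $k=\lfloor\tau/2\rfloor+1$. Give each round an independent uniform mark $X_j$, and draw $Z_j$ from $X_j$ by the kernel of Lemma 1(a). Let $t_i$ be the round with the largest mark in block $i$. Start every round of block $i$ from $t_{i-1}$.

The delays are at most $2k-2\le\tau$. The winning position is uniform and independent of the winning mark, whose distribution function is $x^k$. So the $Z_{t_i}$ are i.i.d. with law $Q$ and independent of the $t_i$.

**Case II: $\tau=1$.** We generate the trunk first and then verify that the visible process is causal. For $0<\theta\le8/9$, define
$$U_\theta(x)=\begin{cases}x/(2\theta),&0\le x\le\theta,\\1,&\theta<x\le1,\end{cases}\qquad\text{so that}\quad\int_0^1(1-U_\theta)=\frac{3\theta}4 .$$
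Let $\Gamma_\theta$ have density $U_\theta/(1-3\theta/4)$. Put $\theta(u)=4u/(9-6u)$. Let $\Gamma_*$ be the mixture of the $\Gamma_{\theta(u)}$ when $u$ has density $\frac83(1-u)$ on $(0,\frac12]$.

The density of $\Gamma_\theta$ is nondecreasing and at most $3(x/\theta)^{2/3}$. Since $\theta(u)\ge4u/9$, the mixture has $\mathbb E\,\theta(u)^{-2/3}<\infty$. By Lemma 1(b), there is $\Delta_1>0$ for which $\Gamma_{8/9}$, $\Gamma_{2/3}$ and $\Gamma_*$ are all $\Delta_1$-admissible.

Let $H_j$ indicate that round $j$ lies on the trunk. Start with $H_0=u_0=1$ and generate round $j$ as follows.

1. If $H_{j-1}=0$, set $(H_j,\tau_j)=(1,1)$.
2. If $H_{j-1}=1$, set $(H_j,\tau_j)=(1,0)$ with probability $1/3$. With the remaining probability set $H_j=0$, taking $\tau_j=0$ if $u_{j-1}=1$ and $\tau_j$ uniform on $\{0,1\}$ otherwise.
3. Set $\theta_j=8/9$ if $u_{j-1}=1$. Otherwise set $\theta_j=2/3$ if $\tau_j=0$, and $\theta_j=\theta(u_{j-1})$ if $\tau_j=1$.
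4. Draw $X_j$ with density proportional to $U_{\theta_j}$ if $H_j=1$, and to $1-U_{\theta_j}$ if $H_j=0$. Put $u_j=U_{\theta_j}(X_j)\in(0,\frac12]\cup\{1\}$.
5. Draw $Z_j$ from $X_j$ by the kernel of $\Gamma_{\theta_j}$ if $\tau_j=0$, and by the kernel of $\Gamma_*$ if $\tau_j=1$.

Property (b) is immediate, and delays in $\{0,1\}$ are always ordered.

For (a), let $\mathcal V_j$ be generated by $(\tau_i,X_i,Z_i)_{i\le j}$. We show by induction that $\Pr(H_j=1\mid\mathcal V_j)=u_j$. Write $u=u_{j-1}$.

If $u=1$, then $\tau_j=0$, and $H_j=0$ has conditional probability $2/3$. If $u\le1/2$, the values $(1,0),(0,0),(0,1),(1,1)$ of $(H_j,\tau_j)$ have conditional probabilities $u/3,\ u/3,\ u/3,\ 1-u$. In every case,
$$\Pr(H_j=0\mid\mathcal V_{j-1},\tau_j)=3\theta_j/4 .$$
Given $(\mathcal V_{j-1},\tau_j)$, the mark $X_j$ therefore has density $U_{\theta_j}+(1-U_{\theta_j})=1$, so $Z_j$ has law $P_\pm$. By Bayes' rule, the posterior probability of $H_j=1$ is $U_{\theta_j}(X_j)$. Step 5 reveals nothing further about $H_j$. This proves (a).

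For (c), condition on everything up to a trunk round $t$, including the hidden bits.

- With probability $1/3$, the next trunk round is $t+1$. Its mark has law $\Gamma_{\theta_{t+1}}$, so $Z_{t+1}\sim Q$.
- With probability $2/3$, it is $t+2$. Then $u_{t+1}$ has density $\frac83(1-u)$ on $(0,\frac12]$, whatever the value of $\theta_{t+1}$. Averaging over round $t+1$ gives $X_{t+2}\sim\Gamma_*$, so $Z_{t+2}\sim Q$.

Thus the pairs $(t_i-t_{i-1},Z_{t_i})$ are i.i.d., with a law that does not depend on the sign. Finally, $\Pr(H_j=1)=1-\frac23\Pr(H_{j-1}=1)\ge\frac13$. ∎

**Remark 1.** Simple rejection would not prove Case II. If the scheduler dropped an unwanted round and always accepted the next, a protocol could use only the rounds that follow a drop, and those would be unbiased.

The remaining lemmas serve the upper bounds. The first is the radial form of Catoni's inequality.

**Lemma 3.** The map $\psi$ is monotone, $1$-Lipschitz and bounded by $1$ in norm. For every unit vector $u$,
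$$e^{-\langle u,\psi(y)\rangle}\le1-\langle u,y\rangle+\|y\|^2/2 .$$

*Proof.* With $t=\|y\|$, the Jacobian of $\psi$ is symmetric, with eigenvalues $\psi_0'(t)$ and $\psi_0(t)/t$ in $[0,1]$. Also $\psi_0\le\log 2$.

The inequality $e^{-s\psi_0(t)}\le1-st+t^2/2$ holds for $s=1$ by definition. For $s=-1$, use $(1-t+t^2/2)(1+t+t^2/2)\ge1$ when $t\le1$, and $2\le1+t$ when $t\ge1$. Convexity in $s$ extends it to $s=\langle u,y\rangle/t\in[-1,1]$. ∎

**Lemma 4.** Let $\eta_j>0$ be deterministic, with $\sum\eta_j=\infty$ and $\sum\eta_j^2<\infty$. Let $D_j$ be adapted with bounded second moments, and let $\sum|e_j|<\infty$ almost surely. Suppose that for some $\epsilon>0$ and all large $j$,
$$V_j\le\max(V_{j-1},R)+\eta_jD_j+e_j,\qquad\mathbb E[D_j\mid\mathcal G_{j-1}]\le-\epsilon .$$
Then $\limsup V_j\le R$ almost surely.

*Proof.* By martingale convergence, $S_j=\sum_{i\le j}(\eta_iD_i+e_i)$ is a convergent sequence plus an eventually decreasing sequence that tends to $-\infty$. For large $J$ and $j>J$,
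$$V_j\le\max\Big\{V_J+S_j-S_J,\ R+\max_{J\le i<j}(S_j-S_i)\Big\}.$$
Let $j\to\infty$ and then $J\to\infty$. ∎

**Lemma 5.** Let $N_k$ be martingale differences with conditional variances at most $s^2$. Let $\alpha\in(0,1]$ and $b>\alpha s\sqrt{2\tau+1}$. Put $y_k=0$ for $k\le0$, and
$$y_k=(1-\alpha)y_{k-1}+\alpha(Y_{k-1}-b+N_k),\qquad Y_k=\max_{0\le i\le\tau}y_{k-i}.$$
Then $\mathbb EY_{k_0}\le-1$ for some $k_0$ depending only on $\alpha,\tau,s,b$.

The proof is a direct calculation, given in the Appendix.

## V. Convergence Limits of AFL

### A. A lower bound for every aggregation rule

**Theorem 1.** For all $C,I,\tau\ge1$, there are two one-dimensional quadratic problems in $\mathcal P$, each with identical clients, Gaussian noise and an ordered scheduler, such that every stateless protocol satisfies
$$\Pr\Big(\limsup_{j\to\infty}F(x^{(j)})-F^*\ge\frac{\Delta_\tau^2\sigma^2}{2\mu n}\Big)\ge\frac12\tag{3}$$
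on at least one of them.

For the pair with $\tau=1$, at every round $j$, the average of $\mathbb E[F(x^{(j)})-F^*]$ over the two problems is at least $\Delta_1^2\sigma^2/(6\mu n)$.

*Proof.* Take $f_c(x;\xi)=\mu x^2/2-\xi x$ with $\xi\sim N(\pm\sigma\Delta_\tau/\sqrt n,\sigma^2)$. The minimizers are $x_\pm=\pm\sigma\Delta_\tau/(\mu\sqrt n)$.

The sample vector of round $j$ is $\sigma(Z_j\mathbf 1/\sqrt n+W_j)$. Here $Z_j\sim P_\pm$, and $W_j$ is an independent standard Gaussian vector in $\mathbf 1^\perp$.

The scheduler draws $\tau_j$ from its conditional law in Lemma 2, given the earlier delays and $Z_1,\dots,Z_{j-1}$. It obeys Assumption 4, and by Lemma 2(a) it reproduces the law of $(\tau_j,Z_j)_j$. We may therefore work on the probability space of that lemma, adding the $W_j$ and the protocol's coins independently.

By Lemma 2(b), $s^{(t_i)}$ is a function of $s^{(t_{i-1})}$, $t_{i-1}$, $t_i$, $Z_{t_i}$, $W_{t_i}$ and the coins. By Lemma 2(c), the whole sequence $(t_i,x^{(t_i)})_i$ has the same law for both signs.

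Every real sequence has upper limiting distance at least $x_+$ from one of the points $x_+,x_-$. One of these two events has probability at least $1/2$ under the common law, which gives (3).

For the last claim, restrict to the event that $j$ lies on the trunk. The restricted law of $x^{(j)}$ is the same for both signs and has mass at least $1/3$. Now use $\frac12[(x-x_+)^2+(x-x_-)^2]\ge x_+^2$. ∎

### B. Clipping attains the bound

**Theorem 2.** Let $n\ge6\log(\kappa m)$ and $\omega=\sqrt{2\ell/(n\sigma^2)}$. Run Algorithm 1 with $\alpha=1$, $\Psi(g)=\psi(\omega g)/\omega$ and $\lambda_j=\lambda_1/j$, for any $\lambda_1>0$. Its error floor is at most
$$\frac{\sigma^2\ell}{\mu n\sqrt{1-4\ell/n}}.\tag{4}$$

*Proof.* Let $h(a)=a-a^2/2$ and $a_*=1-\sqrt{1-4\ell/n}$. Then $a_*<1/2$ and $nh(a_*)=2\ell$. Fix $a_0\in(a_*,1/2)$ and define
$$R=\frac{a_0}\omega,\qquad\eta_j=\frac{\mu\lambda_j}{C\omega},\qquad r(x)=\sqrt{2\mu(F(x)-F^*)},\qquad r_j=r(x^{(j)}).$$
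By (1), $r\le\|\nabla F\|\le\sqrt\kappa\,r$, and $r$ is $\sqrt{\mu L}$-Lipschitz. All $o(1)$ terms below have deterministic bounds that tend to zero with $j$.

*Step 1: one round.* Let $M_j=\max(R,r_{j-1},\dots,r_{j-m})$. Let $\bar x$ be the mean of the starting points, and put $S^2=\frac1C\sum_c\|x_{c,0}-\bar x\|^2$. Strong convexity and the boundedness of $\psi$ give
$$r(\bar x)^2\le M_j^2-\mu^2S^2,\qquad r_j\le r(\bar x)+K\eta_j,\qquad K=n\sqrt\kappa.\tag{5}$$
In particular, $M_j=O(\log j)$.

If $r(\bar x)\le M_j-(K+1)\eta_j$, then $r_j\le M_j-\eta_j$. In this case set $D_j=-1$.

Otherwise, (5) gives $\mu^2S^2\le2(K+1)\eta_jM_j=o(1)$. All local iterates are then within $o(1)$ of $\bar x$. For large $j$, write $\nabla F(\bar x)=vM_ju$, where $u$ is a unit vector and $1-o(1)\le v\le\sqrt\kappa$. Define
$$Y=-\sum_{c,i}\big\langle u,\psi\big(\omega(\nabla F_c(\bar x)+\zeta_{c,i})\big)\big\rangle,\qquad D_j=vY .$$
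Since $\psi$ and $\nabla F_c$ are Lipschitz, $\mu\langle u,x^{(j)}-\bar x\rangle=\eta_j(Y+o(1))$. Smoothness gives
$$r_j^2\le M_j^2+2vM_j\eta_j(Y+o(1))+O(\eta_j^2).$$
Now use $r_j\le(r_j^2+M_j^2)/(2M_j)$. In both cases we obtain
$$r_j\le M_j+\eta_j(D_j+o(1)).\tag{6}$$
The case distinction, $u$ and $v$ are $\mathcal G_{j-1}$-measurable, and $|D_j|\le K$.

*Step 2: the upper tail of $D_j$.* In the second case, put $a=\min(va_0,1/2)\le\omega\|\nabla F(\bar x)\|$. Let $g_c=\nabla F_c(\bar x)-\nabla F(\bar x)$ and $z=\omega(g_c+\zeta_{c,i})$.

By monotonicity, the $(c,i)$ term of $Y$ is at most $-\langle u,\psi(au+z)\rangle$. By Lemma 3, its exponential is at most
$$1-h(a)-(1-a)\langle u,z\rangle+\|z\|^2/2 .$$
Reveal the samples one at a time. The conditional mean of this expression is at most
$$\exp\big(-h(a)-(1-a)\omega\langle u,g_c\rangle+\omega^2(\|g_c\|^2+\delta^2)/2\big).$$
Multiply these bounds, using $\sum_cg_c=0$ and $n\omega^2\sigma^2/2=\ell$. This gives $\mathbb E[e^Y\mid\mathcal G_{j-1}]\le me^{-nh(a)}$. Applying $t_+\le e^{t-1}$ with $t=Y+1/v$, we get
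$$\mathbb E[(D_j+1)_+\mid\mathcal G_{j-1}]\le mG(v),\qquad G(v)=v\,e^{1/v-1-nh(\min(va_0,1/2))}.$$

We claim that $G<m^{-2}$ on $[1,\sqrt\kappa]$. At $v=1$ this follows from $nh(a_0)>2\ell$. While $va_0<1/2$, we have $(\log G)'\le1/4-na_0/2<0$, because $na_0>2\ell>1$. When $va_0\ge1/2$, we have $G(v)\le\sqrt\kappa\,e^{-3n/8}<m^{-2}$.

By continuity and compactness, there is $\epsilon>0$ such that for all large $j$,
$$\mathbb E[(D_j+1)_+\mid\mathcal G_{j-1}]\le1/m-\epsilon.\tag{7}$$
This also holds in the first case, where the left side is zero.

*Step 3: the staleness window.* Put $V_j=\max_{0\le k\le\tau}(r_{j-k}-k\eta_j/m)$. Then $M_j\le\max(V_{j-1},R)+\tau\eta_{j-1}/m$. Bound the term $k=0$ by (6). Every other term is at most $V_{j-1}+\eta_j(-1/m+o(1))$. Hence
$$V_j\le\max(V_{j-1},R)+\eta_j\big((D_j+1)_+-1/m+o(1)\big).$$
By (7) and Lemma 4, $\limsup r_j\le R$ almost surely.

Let $a_0\downarrow a_*$ along a sequence. The floor is at most $a_*^2/(2\mu\omega^2)$. Since
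$$a_*^2=\frac{(2\ell/n)^2}{(1-a_*/2)^2}\le\frac{(2\ell/n)^2}{1-a_*},$$
this proves (4). ∎

Every $\Delta_\tau$ is positive, and $\Delta_\tau^2\sim2\log\tau$ by (2). The two theorems therefore give the optimal floor.

**Corollary 1.** There is an absolute constant $c>0$ such that, whenever $n\ge6\log(\kappa m)$,
$$c\,\frac{\sigma^2\log(1+\tau)}{\mu n}\le\mathcal E^*\le\sqrt3\,\frac{\sigma^2\log(1+\tau)}{\mu n}.$$
If also $\tau\to\infty$ and $\log\tau=o(n)$, then
$$\mathcal E^*=(1+o(1))\frac{\sigma^2\log\tau}{\mu n}.$$

### C. The floor of unclipped averaging

**Theorem 3.** Run Algorithm 1 with $\Psi=\mathrm{id}$ and $\alpha\in(0,1]$.

(i) There are a one-dimensional least-squares problem, with identical clients and bounded gradient noise of variance $\delta^2$, and an ordered scheduler such that
$$\liminf_{j\to\infty}\mathbb E[x^{(j)}-x^*]\ge\frac{\alpha\delta}{10\mu}\sqrt{\frac\tau n}.\tag{8}$$
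This holds for all deterministic rates $0<\lambda_j\le1/(6\mu I)$ with $\sum\lambda_j=\infty$ and $\lambda_{j+1}/\lambda_j\to1$.

(ii) Under Assumptions 1, 2 and 4, with $\lambda_j=\lambda_1/j$,
$$\limsup_{j\to\infty}\|x^{(j)}-x^*\|\le\frac{\alpha\delta}{\mu}\sqrt{\frac{2\tau+1}n}\quad\text{almost surely}.\tag{9}$$

*Proof of (i).* Put $q=\tau/m$, and define $p$ by $(1-p)^n=q$. Take $f_c(x;\xi)=\frac\mu2(x-\xi)^2$, where $\xi=-z$ with probability $1-p$ and $\xi=z(1-p)/p$ otherwise. Then $x^*=0$. The gradient variance equals $\delta^2$ for the $z>0$ given by
$$z^2=\frac{\delta^2}{\mu^2}\big((1+1/\tau)^{1/n}-1\big)\ge\frac{\delta^2\log2}{\mu^2\tau n}.\tag{10}$$

If all clients start from $y$, their average output is $(1-\eta_j)y+\eta_jZ_j$. Here $\eta_j=1-(1-\mu\lambda_j)^I\le1/6$, and $Z_j$ is a weighted mean of the round's samples. Also $\sum\eta_j=\infty$ and $\eta_{j+1}/\eta_j\to1$.

Call a round *ordinary* if all its samples equal $-z$, and *special* otherwise. A round is ordinary with probability $q$, and then $Z_j=-z$. Since $\mathbb EZ_j=0$, its mean on special rounds is $\tau z$.

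Round $0$ is an *anchor*. After an anchor $t$, the next anchor is the first special round or round $t+m$, whichever comes first. Clients always start from the latest completed anchor. The gaps $T$ between anchors are i.i.d., with $T\le m$ and $\Pr(T>k)=q^k$ for $0\le k\le\tau$.

Let $\rho=1-\alpha$ and $A_{j,k}=\alpha\sum_{i=0}^{k-1}\rho^i\eta_{j-i}\le\min(1,\alpha k)/6$. If rounds $j-k+1,\dots,j$ start from the anchor $j-k$, then
$$x^{(j)}=(1-A_{j,k})x^{(j-k)}+\alpha\sum_{i=0}^{k-1}\rho^i\eta_{j-i}Z_{j-i}.\tag{11}$$

For a cycle starting at $t$, put $S=\sum_{i=0}^{T-1}\rho^i$ and $W=\sum_{i=0}^{T-1}\rho^iZ_{t+T-i}$. All rounds of the cycle before the last are ordinary, so $W=\sum_{i=1}^TZ_{t+i}+z(T-S)$. Optional stopping gives
$$b:=\frac{\mathbb EW}{\mathbb ES}=z\,\frac{\sum_{k=0}^\tau q^k(1-\rho^k)}{\sum_{k=0}^\tau(q\rho)^k}=\alpha z\,\frac{\sum_{i=0}^\tau(q\rho)^i\sum_{l=1}^{\tau-i}q^l}{\sum_{i=0}^\tau(q\rho)^i}\ge\frac{\alpha\tau z}4.\tag{12}$$
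For the last step, $\sum_{l=1}^{\tau-i}q^l\ge(\tau-i)(1-q^\tau)\ge(\tau-i)/2$. The mean of $\tau-i$ under the nonincreasing weights $(q\rho)^i$ is at least $\tau/2$.

Let $\pi_j$ be the probability that $j$ is an anchor. Since $\Pr(T=1)>0$, the renewal theorem gives $\pi_j\to1/\mathbb ET$. Fix $b'\in(0,b)$, and put $d_j=\mathbb E[(x^{(j)}-b')\mathbf 1\{j\text{ is an anchor}\}]$. Conditioning on the previous anchor in (11) gives
$$d_j=\sum_{k=1}^m\Pr(T=k)(1-A_{j,k})d_{j-k}+\alpha\eta_j\Big(\frac{(b-b')\mathbb ES}{\mathbb ET}+o(1)\Big).$$
For large $j$, the last term is positive, so $(-d_j)_+\le(1-\alpha\eta_j)\max_{1\le k\le m}(-d_{j-k})_+$. Applying this over successive windows of length $m$ shows that $(-d_j)_+\to0$.

Now condition on the latest anchor up to round $j$:
$$\mathbb Ex^{(j)}=\sum_{k=0}^\tau q^k\big[(1-A_{j,k})(d_{j-k}+\pi_{j-k}b')-\pi_{j-k}A_{j,k}z\big].$$
The mean of $k$ under the weights $q^k/\mathbb ET$ is at most $\tau/2$. Letting $b'\uparrow b$, we obtain
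$$\liminf\mathbb Ex^{(j)}\ge\tfrac56b-\tfrac1{12}\alpha\tau z\ge\tfrac18\alpha\tau z .$$
With (10), this proves (8).

*Proof of (ii).* Fix $\epsilon>0$ and let $\varphi(v)=\sqrt{\epsilon^2+\|v\|^2}-\epsilon$. This function is radial, convex, $1$-Lipschitz and $1/\epsilon$-smooth, with $\varphi(0)=0$. Put $r_j=\varphi(x^{(j)}-x^*)$.

In round $j$, let $v_{c,i}=x_{c,i}-x^*+i\lambda_j\nabla F_c(x^*)$. The added terms sum to zero over $c$. We have $v_{c,i+1}=w_{c,i}-\lambda_j\zeta_{c,i}$, where
$$w_{c,i}=v_{c,i}-\lambda_j\big(\nabla F_c(x^*+v_{c,i})-\nabla F_c(x^*)\big)+O(\lambda_j^2)$$
is known before $\xi_{c,i}$ is drawn. Once $\lambda_j\le1/L$, a gradient step contracts distances by $1-\mu\lambda_j$. Therefore
$$\varphi(v_{c,i+1})\le(1-\mu\lambda_j)\varphi(v_{c,i})-\lambda_j\langle\nabla\varphi(w_{c,i}),\zeta_{c,i}\rangle+O\big(\lambda_j^2(1+\|\zeta_{c,i}\|^2)\big).$$

Iterate over $i$ and use convexity. With $\gamma_j=\mu I\lambda_j$ and $\eta_j$ as in part (i),
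$$r_j\le(1-\alpha)r_{j-1}+\alpha\Big((1-\eta_j)\max_{1\le k\le m}r_{j-k}+\gamma_jN_j\Big)+e_j.\tag{13}$$
Here $e_j\ge0$, $\mathbb Ee_j=O(j^{-2})$, and
$$N_j=-\frac1{\mu n}\sum_{c,i}(1-\mu\lambda_j)^{I-1-i}\langle\nabla\varphi(w_{c,i}),\zeta_{c,i}\rangle$$
is a martingale difference with conditional variance at most $s^2=\delta^2/(\mu^2n)$.

Choose $R>b>\alpha s\sqrt{2\tau+1}$, and take $k_0$ from Lemma 5. Let $V_t=\max_{0\le k\le\tau}r_{t-k}$. For large $t$, we have $\eta_{t+k}R\ge\gamma_tb$ for $1\le k\le k_0$. Run the recursion of Lemma 5 with inputs $(\gamma_{t+k}/\gamma_t)N_{t+k}$. Induction in (13) gives, for $k\le k_0$,
$$r_{t+k}\le\max(V_t,R)+\gamma_ty_k+\sum_{i=1}^k\big(e_{t+i}+\eta_{t+i}\gamma_t|Y_{i-1}|\big).$$
Since $|y_k|\le\sum_{i\le k}(b+|N_{t+i}|)$, these variables have bounded second moments, and the last sum has mean $O(t^{-2})$.

Thus $V_{t+k_0}\le\max(V_t,R)+\gamma_tY_{k_0}$ up to summable errors, with $\mathbb E[Y_{k_0}\mid\mathcal G_t]\le-1$. Lemma 4, applied along multiples of $k_0$, gives $\limsup r_j\le R$. Let $R\downarrow\alpha s\sqrt{2\tau+1}$ and $\epsilon\downarrow0$. ∎

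**Remark 2 (the guarantee of [1]).** By Jensen's inequality, (8) with $\alpha=1$ gives a limiting expected error of at least $\tau\delta^2/(200\mu n)$. The same holds for any deterministic weighted average whose weight on each fixed round tends to zero. This includes the output of [1], with the increasing weights that appear in its proof.

The limiting bound of [1, Theorem 1] tends to zero with the learning rate, so it fails under Assumption 4. Its proof writes the global update as a sum of gradients, which omits the difference between the stale starting points and the current model. The delay-aware learning rate of [1] does not help. It reacts to the spread of the delays within a round, which is zero here.

**Remark 3 (participation data suffice).** The scheduler in part (i) need not see any gradient. Take exact gradients and $C=Jm$ clients with curvature $\mu$. Give one client the minimizer $(C-1)z$ and all others the minimizer $-z$. In each round, independently sample $J$ clients without replacement and average their models. Call the round special if the exceptional client takes part. The same proof gives a limiting bias of at least $\alpha\tau z/8$.

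**Remark 4 (scope).** By (9), a small $\alpha$ makes the limiting error arbitrarily small. One vector retained at the server therefore escapes Theorem 1.

The factor $\log\tau$ concerns the eventual accuracy of the model sequence. For $\tau\ge2$, it also bounds the expected error of the model downloaded in each round, since that model lies on the trunk. It need not bound the expected error of the newest model. On our two problems, a fresh batch mean has expected error $\sigma^2/(2\mu n)$.

## VI. Numerical Values of the Bounds

The table evaluates the proved bounds at $C=10$ and $I=50$, the values in the regression experiment of [1]. No simulation is involved. We take $\kappa\le10^6$, $\alpha=1$ and $\lambda_j=1/(6\mu Ij)$. Entries are floors in units of $\sigma^2/(\mu n)$, rounded outward.

When $\lambda_j\to0$, the proof of Theorem 3(i) has $A_{j,k}\to0$ and gives a bias of at least $b$. For $\alpha=1$, (12) gives $b\ge\tau z/2$. The iterates in that example are bounded, so Fatou's lemma yields a floor of at least $\tau/12$ in these units.

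| $\tau$ | Every stateless protocol, at least | Clipped averaging, at most | Plain averaging, at least |
|---|---|---|---|
| 2 | 0.09 | 1.2 | 0.16 |
| 10 | 0.56 | 2.5 | 0.83 |
| 100 | 2.1 | 4.8 | 8.3 |
| 10,000 | 6.2 | 9.6 | 833 |

## VII. Conclusion

History-dependent delays impose a statistical limit on protocols that aggregate only stale models. Plain averaging has a floor linear in the staleness. Clipping reduces this dependence to logarithmic, and no stateless protocol improves on its asymptotic leading constant.

Two cases remain open: the exact constant for fixed $\tau$, and the optimal floor when $n<6\log(\kappa m)$. The lower bounds use the scheduler's access to past rounds, and they make no claim about delays that are independent of the training process.

## Appendix: Proof of Lemma 5

Put $v=b/(2\tau+1)$ and $B=b-\tau v+(1/\alpha-1)v>0$. Starting from $\hat y_0=G_0=0$, define
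$$\hat y_k=(1-\alpha)\hat y_{k-1}+\alpha(G_{k-1}+\tau v-b+N_k),\qquad G_k=\max(G_{k-1}-v,\hat y_k).$$
Since $G_k\ge\hat y_i-(k-i)v$ for $0\le i\le k$, induction gives $y_k\le\hat y_k$ and $Y_k\le G_k+\tau v$.

Let $g_k=G_k-\hat y_k$ and $\Lambda_k=\hat y_k+g_k^2/(2B)$. With $t=\alpha(g_{k-1}+\tau v-b)+v$, we have
$$\hat y_k-\hat y_{k-1}=t-v+\alpha N_k,\qquad g_k=(g_{k-1}-t-\alpha N_k)_+ ,$$
and $B-g_{k-1}=(2v-t)/\alpha-v$. Conditionally on the past,
$$\begin{aligned}
2B\,\mathbb E[\Lambda_k-\Lambda_{k-1}]&\le2B(t-v)+t^2-2g_{k-1}t+\alpha^2s^2\\
&=(2/\alpha-1)(2tv-t^2)-2Bv+\alpha^2s^2\\
&\le(2/\alpha-1)v^2-2Bv+\alpha^2s^2\\
&=\alpha^2s^2-\frac{b^2}{2\tau+1}<0 .
\end{aligned}$$
Finally, $g_k\le g_k^2/(2B)+B/2$, so $Y_k\le\Lambda_k+B/2+\tau v$. Hence $\mathbb EY_k\to-\infty$ at a rate depending only on $\alpha,\tau,s,b$. ∎
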